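\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\error}{\textsc{Error}}
\newcommand{\bias}{\textsc{Bias}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Oracle Inequality for Causal Q-Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lan and Syrgkanis showed that Q-aggregation with an estimated nuisance function competes with the best of $M$ models at rate $\log(M)/n$, up to a higher-order nuisance error. Their proof follows Lecu\'e and Rigollet and is built around an auxiliary variance-penalized population problem. We give a short, self-contained proof that needs no such problem. We compare the estimator with $M$ fixed points, one on each edge of the simplex leaving the best model, and average these comparisons with the estimator's own weights. This produces the excess risk together with an offset that is linear in the weights, and one concentration lemma finishes the proof. We use no additional assumptions and cover the same range of tuning parameters. Our coefficient on the nuisance term is never larger than the one the original proof gives. We also show that the coefficient $1$ printed in the original statement cannot hold for every value of the nuisance exponent.
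\end{abstract}

\section{Introduction}

Choosing among estimates of a conditional average treatment effect (CATE)
\[
\tau_0(X)=\E[Y(1)-Y(0)\mid X]
\]
is harder than choosing among regression models, because the label $Y(1)-Y(0)$ is never observed. Candidates are scored with a proxy loss, and that loss depends on estimated nuisance functions such as the propensity. The main theorem of \citet[Theorem 3]{LS} shows that Q-aggregation tolerates this substitution. It keeps the optimal rate $\log(M)/n$ and pays only a higher-order price for the nuisance error.

The theorem covers general Lipschitz losses. It assumes curvature only of the \emph{population} risk at the \emph{true} nuisance, so the objective that is actually minimized need not be convex. Short arguments that expand an empirical square loss are therefore unavailable.

\paragraph{Contributions and prior work.}
The proof in \citet{LS} extends that of \citet{LR}. It introduces a variance functional on the simplex and a population minimizer penalized by that functional. It proves quadratic growth around this minimizer, bounds the estimator's distance to it, and substitutes the bound back into an earlier inequality. It then controls two offset processes by different calculations. The proofs that we know for general Lipschitz losses all take this route.

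Our proof replaces the construction with one comparison. Let $e_j$ be the best model and $Q$ the objective, and suppose for illustration that the mixing parameter is $\nu=1/2$. The minimizer $\hat\theta$ does at least as well as each midpoint $(e_k+e_j)/2$, so
\begin{equation}\label{eq:idea}
Q(\hat\theta)\le \sum_{k}\hat\theta_k\,Q\Big(\frac{e_k+e_j}{2}\Big).
\end{equation}
Write $R_n$ for the empirical risk and take a uniform prior. Then \eqref{eq:idea} rearranges exactly to
\[
R_n(\hat\theta)-R_n(e_j)+\sum_k\hat\theta_k\left[\frac{R_n(e_k)+R_n(e_j)}{2}-R_n\Big(\frac{e_k+e_j}{2}\Big)\right]\le 0 .
\]
Each bracket is the Jensen gap of a fixed pair of models. In the population, at the true nuisance, it is at least a multiple of $\|f_k-f_j\|^2$. These gaps absorb both the sampling error and the nuisance error.

The full proof is in Appendix~\ref{app:proof} and cites no result from aggregation or empirical process theory. Appendix~\ref{app:related} says which ingredients come from earlier work.

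\section{Preliminaries}

\paragraph{Model Selection with Nuisance Functions}
We observe i.i.d.\ copies $Z_1,\dots,Z_n$ of a random variable $Z$ that includes covariates $X$. The candidates $f_1,\dots,f_M$ are fixed real functions of $X$. An ensemble is $f_\theta=\sum_k\theta_kf_k$, where $\theta$ lies in the probability simplex $\Theta\subset\R^M$ with vertices $e_1,\dots,e_M$. The loss $\ell(Z;f(X),g)$ depends on a nuisance function $g$, whose true value is $g_0$. As in \citet{LS}, the estimate $\hat g$ comes from an independent sample. We condition on that sample throughout.

\paragraph{Notation}
We write $P$ for the expectation over $Z$, $P_n$ for the sample average, and $\|f\|^2=Pf^2$. Given a prior $\pi\in\Theta$ with positive entries, put
\[
\ell_{\theta,g}(Z)=\ell(Z;f_\theta(X),g),\qquad R(\theta,g)=P\ell_{\theta,g},\qquad K(\theta)=\sum_k\theta_k\log(1/\pi_k).
\]
All risks are taken to be finite.

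\section{Q-Aggregation with Nuisances}

The loss is \emph{$\sigma$-strongly convex in expectation} if, for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:sc}
R(\theta',g_0)-R(\theta,g_0)\ge P\big[\partial\ell(Z;f_\theta(X),g_0)\,(f_{\theta'}-f_\theta)\big]+\frac\sigma2\|f_{\theta'}-f_\theta\|^2,
\end{equation}
where $\partial\ell$ is the derivative in the prediction. For $\nu\in(0,1)$ and $\beta>0$, the Q-aggregation weights are any $\hat\theta\in\argmin_{\theta\in\Theta} Q(\theta)$, where
\[
Q(\theta)=P_n\tilde\ell_{\theta,\hat g}+\frac\beta nK(\theta),\qquad
\tilde\ell_{\theta,g}=(1-\nu)\,\ell_{\theta,g}+\nu\sum_k\theta_k\,\ell_{e_k,g}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let \eqref{eq:sc} hold. Suppose that, almost surely, $|f_k(X)|\le b$ for all $k$ and $\ell(Z;\cdot,\hat g)$ is $C_b$-Lipschitz on $[-b,b]$. Suppose also that, for some $\gamma\in[0,1]$ and $\error(\hat g)\ge0$, and all $\theta,\theta'\in\Theta$,
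\begin{equation}\label{eq:nuis}
P(\tilde\ell_{\theta,g_0}-\tilde\ell_{\theta',g_0})-P(\tilde\ell_{\theta,\hat g}-\tilde\ell_{\theta',\hat g})\le\error(\hat g)\,\|f_\theta-f_{\theta'}\|^\gamma .
\end{equation}
Let $0<\mu\le\min\{\nu,1-\nu\}\,\sigma/14$ and
\[
\beta\ge\beta_0:=\max\left\{\frac{8C_b^2(1-\nu)^2}{\mu},\ 8\sqrt3\,bC_b(1-\nu),\ \frac{2C_b\nu(\nu C_b+\mu b)}{\mu}\right\}.
\]
Then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat\theta,g_0)\le\min_j\left(R(e_j,g_0)+\frac\beta n\log\frac1{\pi_j}\right)+\frac{\beta_0\log(1/\delta)}{n}
+c_\gamma\left(\frac1\mu\right)^{\frac{\gamma}{2-\gamma}}\error(\hat g)^{\frac2{2-\gamma}},
\]
where $c_\gamma=(2-\gamma)(2\gamma/3)^{\gamma/(2-\gamma)}$ and $c_0=2$.
\end{theorem}

The hypotheses and the ranges of $\nu,\mu,\beta$ are those of \citet{LS}, except that we do not need the loss itself to be bounded by $b$. Since $\beta_0\le14\max\{C_b^2/\mu,\,bC_b\}$, the middle term is their $O(\cdot)$ term with an explicit constant.

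\begin{remark}[The Coefficient of the Nuisance Term]
The statement in \citet{LS} prints $1$ in place of $c_\gamma$. Our $c_\gamma$ decreases from $2$ to $2/3$, and $c_{3/5}<1$. So we obtain the printed statement verbatim for $\gamma\ge3/5$, and with a factor of at most $2$ on the last term otherwise. Some such factor is unavoidable: Appendix~\ref{app:coef} shows that the printed statement is false at $\gamma=0$. We do not determine the smallest $\gamma$ for which it is true.

The original proof arrives at the coefficient $c'_\gamma=\frac4{2-\gamma}(\gamma/2)^{\gamma/(2-\gamma)}$, in the term denoted $2\mathcal A(\hat g)$ there. Ours is no larger for any $\gamma$, since
\[
c_\gamma/c'_\gamma=(1-\gamma/2)^2(4/3)^{\gamma/(2-\gamma)}\le e^{-\gamma}(4/3)^\gamma\le1 .
\]
\end{remark}

\begin{remark}[Computational Considerations]
Let $s=\min\{\nu,1/2\}$. The only property of $\hat\theta$ used in the proof is that $Q(\hat\theta)\le Q(se_k+(1-s)e_l)$ for all $k,l$. The theorem therefore also holds for the best of these $M^2$ points, which can be found by enumeration even when $Q$ is not convex.
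\end{remark}

\subsection{Square Losses with Nuisance Functions}

The CATE guarantee follows as in \citet{LS}. Take $\ell=(\hat Y(g)-f(X))^2$ with $\E[\hat Y(g_0)\mid X]=\tau_0(X)$, and put $\bias=\E[\hat Y(\hat g)-\hat Y(g_0)\mid X]$. The difference $\tilde\ell_{\theta,g}-\tilde\ell_{\theta',g}$ depends on $g$ only through $-2\hat Y(g)(f_\theta-f_{\theta'})$. By Cauchy--Schwarz, \eqref{eq:nuis} holds with $\gamma=1$ and $\error(\hat g)=2\|\bias\|$.

If $\hat Y(\hat g)$ and the candidates are bounded by $U$, we may take $\sigma=2$, $b=U$ and $C_b=4U$. With $\nu=1/2$, $\mu=1/14$ and a uniform prior, Theorem~\ref{thm:main} gives, with probability at least $1-\delta$,
\[
\|f_{\hat\theta}-\tau_0\|^2\le\min_j\|f_j-\tau_0\|^2+\frac{448\,U^2\log(M/\delta)}{n}+\frac{112}{3}\|\bias\|^2 .
\]

\appendix

\section{Detailed Comparison with Prior Works}\label{app:related}

The closest argument is that of \citet{LR}, for Lipschitz, strongly convex losses without nuisances. \citet{LS} extend it to nuisances in eleven lemmas, three of them quoted. The same construction is used in the recent work of \citet{WDSY}. The table compares that route with ours. In it, $V(\theta)=\sum_k\theta_k\|f_k-f_\theta\|^2$.

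\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.1cm}p{6.7cm}p{5.7cm}}
\hline
 & Lecu\'e--Rigollet, Lan--Syrgkanis & This paper\\
\hline
Comparator & A minimizer $\theta^*$ of $P\tilde\ell_{\theta,g_0}+\mu V+\frac\beta nK$ & Explicit points on the edges at $e_j$\\
Geometry & Identities for $V$, quadratic growth at $\theta^*$, and a bound on $\|f_{\hat\theta}-f_{\theta^*}\|$ that is substituted back & Jensen's inequality, and strong convexity on each edge\\
Offsets & $\sum_k\theta_k\|f_k-f_{\theta^*}\|^2$ and $\sum_{k,l}\theta_k\theta^*_l\|f_k-f_l\|^2$ & $\sum_k\theta_k\|f_k-f_j\|^2$\\
Moment bounds & Hoeffding, a fourth-moment bound, and two uses of Bernstein & $e^x\le1+x+x^2$\\
\hline
\end{tabular}
\end{center}

Both routes use symmetrization and contraction. Applying them to the Laplace transform and then passing to the vertices is the idea of \citet{LR}. We shorten this part by treating the symmetrized process as one more linear process. Lemma~\ref{lem:contr} is the one-step form of the contraction principle of \citet[Theorem 4.12]{LT}. It is not new, and we prove it only to be self-contained. Offset processes are studied more generally by \citet{LRS}, \citet{Vij} and \citet{KRV}.

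For the square loss, Q-aggregation is analyzed in fixed design by \citet{DRZ}, and in fixed and random design, with an entropic penalty, by \citet{MVZ}. These results do not cover Theorem~\ref{thm:main}. Our comparison has two antecedents in \citet{DRZ}. Their statistical analysis compares the estimator with a point between itself and the oracle. Their greedy analysis, in the tradition of \citet{Jones}, averages steps from the current iterate using the comparator's weights. We exchange the two roles: our steps start at the oracle and are averaged with the estimator's weights. This makes the comparison points deterministic and the offset linear. Optimal aggregates supported on two models were already known \citep{Aud,DRZ}, including one built from midpoints \citep{KRV}.

\section{Proof of Main Theorem}\label{app:proof}

Fix an index $j$ attaining the minimum in Theorem~\ref{thm:main}. It does not depend on the sample. Define
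\[
s=\min\{\nu,\tfrac12\},\qquad t=1-s,\qquad m_k=se_k+te_j,\qquad
h_{\theta,g}=\frac1t\sum_k\theta_k\big(\tilde\ell_{\theta,g}-\tilde\ell_{m_k,g}\big).
\]
We have $Q(\hat\theta)\le\sum_k\hat\theta_kQ(m_k)$ and $\sum_k\hat\theta_kK(m_k)=sK(\hat\theta)+tK(e_j)$. Hence
\begin{equation}\label{eq:basic}
P_nh_{\hat\theta,\hat g}\le\frac\beta n\big(K(e_j)-K(\hat\theta)\big).
\end{equation}
It remains to bound $Ph_{\theta,\hat g}$ from below and $(P-P_n)h_{\theta,\hat g}$ from above. We abbreviate $R(\theta)=R(\theta,g_0)$ and
\[
u_\theta=f_\theta-f_j,\qquad u_k=f_k-f_j,\qquad D(\theta)=\sum_k\theta_k\|u_k\|^2,\qquad
N=\mu^{-\frac\gamma{2-\gamma}}\,\error(\hat g)^{\frac2{2-\gamma}}.
\]

\begin{lemma}\label{lem:pop}
For every $\theta\in\Theta$, \quad $Ph_{\theta,\hat g}\ge R(\theta)-R(e_j)+\frac{25}8\mu D(\theta)-c_\gamma N$.
\end{lemma}

\begin{proof}
By \eqref{eq:sc}, $R$ is $\sigma$-strongly convex with respect to $\|f_\theta-f_{\theta'}\|$. Jensen's inequality with $s\le\nu$, and strong convexity on the edge from $e_j$ to $e_k$, give respectively
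\begin{align*}
P\tilde\ell_{\theta,g_0}&\ge tR(\theta)+s\sum_k\theta_kR(e_k),\\
P\tilde\ell_{m_k,g_0}&\le tR(e_j)+sR(e_k)-(1-\nu)\,st\,\frac\sigma2\|u_k\|^2 .
\end{align*}
Average the second line with weights $\theta_k$ and subtract it from the first. The terms $R(e_k)$ cancel. Since $(1-\nu)s\ge\frac12\min\{\nu,1-\nu\}\ge7\mu/\sigma$, we get
\begin{equation}\label{eq:curv}
Ph_{\theta,g_0}\ge R(\theta)-R(e_j)+\tfrac72\mu D(\theta).
\end{equation}

We now replace $g_0$ by $\hat g$. Since $s\le1/2$ and $\|u_\theta\|^2\le D(\theta)$,
\[
\sum_k\theta_k\|f_\theta-f_{m_k}\|^2=(1-2s)\|u_\theta\|^2+s^2D(\theta)\le t^2D(\theta).
\]
By \eqref{eq:nuis}, the concavity of $x\mapsto x^{\gamma/2}$, and $t\ge1/2$,
\begin{equation}\label{eq:bias}
Ph_{\theta,g_0}-Ph_{\theta,\hat g}\le2^{1-\gamma}\,\error(\hat g)\,D(\theta)^{\gamma/2}\le\tfrac38\mu D(\theta)+c_\gamma N .
\end{equation}
The last step is immediate for $\gamma=0$. For $\gamma>0$ it is the AM--GM inequality $2x^{\gamma/2}y^{1-\gamma/2}\le\gamma x+(2-\gamma)y$, with $x=3\mu D(\theta)/(8\gamma)$ and $y=(2\gamma/3)^{\gamma/(2-\gamma)}N$. Subtracting \eqref{eq:bias} from \eqref{eq:curv} proves the lemma.
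\end{proof}

\subsection{Concentration of the offset empirical process}

\begin{lemma}\label{lem:conc}
Let $h_\theta=\phi_\theta+\sum_k\theta_kv_k$ be functions of $Z$ such that, almost surely, for all $\theta,\theta'$ and $k$,
\[
\phi_{e_j}=0,\qquad|\phi_\theta-\phi_{\theta'}|\le A\,|u_\theta-u_{\theta'}|,\qquad|v_k|\le B\,|u_k| .
\]
Let $W=2A+B$ and let $\tau>0$ satisfy $bW\le\frac34\tau$. Then, with probability at least $1-\delta$,
\[
(P-P_n)h_\theta\le\frac{W^2}\tau D(\theta)+\frac\tau n\big(K(\theta)+\log(1/\delta)\big)\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
Dividing $h$, $A$ and $B$ by $\tau$, we may assume $\tau=1$. For $F:\Theta\to\R$, define
\[
\Psi(F)=\sup_{\theta\in\Theta}\exp\{F_\theta-nW^2D(\theta)-K(\theta)\}.
\]
All processes below are continuous in $\theta$, so these suprema are measurable. By Markov's inequality it suffices to show that $\E\Psi(n(P-P_n)h)\le1$. The functional $\Psi$ is convex, and for $A,B>0$,
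\[
h_\theta=\frac{2A}W\Big(\frac W{2A}\phi_\theta\Big)+\frac BW\Big(\frac WB\sum_k\theta_kv_k\Big)
\]
is a convex combination. So it is enough to treat the cases $A=0$ and $B=0$.

\emph{Linear case: $A=0$ and $B=W$.} The exponent is linear in $\theta$ and is largest at a vertex. Therefore
\[
\E\Psi(n(P-P_n)h)\le\sum_k\pi_k\Big(e^{-W^2\|u_k\|^2}\,Pe^{Pv_k-v_k}\Big)^n .
\]
Here $|v_k|\le2bW\le3/2$. For $|x|\le3/2$ we have $e^x-1-x\le\frac{x^2}2\sum_{r\ge0}(|x|/3)^r\le x^2$. Hence
\[
Pe^{Pv_k-v_k}\le e^{Pv_k}(1-Pv_k+Pv_k^2)\le e^{Pv_k^2}\le e^{W^2\|u_k\|^2},
\]
and the sum is at most $\sum_k\pi_k=1$.

\emph{Lipschitz case: $B=0$ and $2A=W$.} Let $(Z_i')$ be an independent copy of the sample, and let $(\epsilon_i)$ be independent uniform signs. Then
\begin{align*}
\E\Psi(n(P-P_n)\phi)&\le\E\Psi\Big(\sum_i\epsilon_i\big(\phi(Z_i')-\phi(Z_i)\big)\Big)\\
&\le\E\Psi\Big(\sum_i2\epsilon_i\phi(Z_i)\Big)\le\E\Psi\Big(\sum_iW\epsilon_iu(X_i)\Big).
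\end{align*}
The first inequality uses Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$. The second uses the convexity of $\Psi$. The third applies Lemma~\ref{lem:contr} below to one sign at a time, conditionally on everything else, with $p_\theta=2\phi_\theta(Z_i)$ and $q_\theta=Wu_\theta(X_i)$. The final expectation is the linear case for the sample $(Z_i,\epsilon_i)$ and the mean-zero functions $v_k=-W\epsilon u_k$. It is therefore at most $1$.
\end{proof}

\subsection{Putting it all together}

Put $\Delta_\theta=\ell_{\theta,\hat g}-\ell_{e_j,\hat g}$ and $\rho=(1-\nu)/t$. Expanding the definition of $h$ gives
\[
h_{\theta,\hat g}=\rho\,\Delta_\theta+\sum_k\theta_k\big[\nu(\Delta_{e_k}-\Delta_{m_k})+(\nu-\rho)\Delta_{m_k}\big].
\]
Since $f_k-f_{m_k}=tu_k$ and $f_{m_k}-f_j=su_k$, this has the form required by Lemma~\ref{lem:conc}, with $A=\rho C_b$ and $B=(\nu t+|\nu-\rho|s)C_b$. Moreover,
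\[
W/C_b\le3(1-\nu)+\max\{2(1-\nu),\nu\}.
\]
Indeed, for $\nu\ge1/2$ this is an equality, and for $\nu\le1/2$ the left side is $2+2\nu(1-\nu)\le5/2\le5(1-\nu)$.

By the definition of $\beta_0$, both $2(1-\nu)C_b$ and $\nu C_b$ are at most $\sqrt{\mu\beta_0/2}$. Thus $W\le\frac52\sqrt{\mu\beta_0/2}$, that is, $W^2/\beta_0\le\frac{25}8\mu$. Likewise $3(1-\nu)bC_b\le\beta_0/4$ and $\nu bC_b\le\beta_0/2$, so $bW\le\frac34\beta_0$.

Now apply Lemma~\ref{lem:pop}, then Lemma~\ref{lem:conc} with $\tau=\beta_0$, and then \eqref{eq:basic} with $\beta\ge\beta_0$ and $K\ge0$. With probability at least $1-\delta$,
\begin{align*}
R(\hat\theta)-R(e_j)&\le Ph_{\hat\theta,\hat g}-\tfrac{25}8\mu D(\hat\theta)+c_\gamma N\\
&\le P_nh_{\hat\theta,\hat g}+\frac{\beta_0}n\big(K(\hat\theta)+\log(1/\delta)\big)+c_\gamma N\\
&\le\frac\beta n\log\frac1{\pi_j}+\frac{\beta_0\log(1/\delta)}n+c_\gamma N .
\end{align*}
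This proves Theorem~\ref{thm:main}.\qed

\subsection{Auxiliary lemma}

\begin{lemma}[One-Step Contraction]\label{lem:contr}
Let $G,p,q:\Theta\to\R$ be bounded, with $p_{e_j}=q_{e_j}=0$ and $|p_\theta-p_{\theta'}|\le|q_\theta-q_{\theta'}|$ for all $\theta,\theta'$. Then
\[
\sup e^{G+p}+\sup e^{G-p}\le\sup e^{G+q}+\sup e^{G-q}.
\]
\end{lemma}

\begin{proof}
The two numbers $\sup(G\pm p)$ have maximum and sum
\[
m=\sup_\theta\,(G_\theta+|p_\theta|),\qquad S=\sup_{\theta,\theta'}\,(G_\theta+G_{\theta'}+|p_\theta-p_{\theta'}|).
\]
Neither decreases when $p$ is replaced by $q$. The left side of the claim equals $e^m+e^{S-m}$, which increases in $m$ on $m\ge S/2$ and increases in $S$. Raise $m$ to its value for $q$, and then do the same for $S$.
\end{proof}

\section{The Coefficient of the Nuisance Term}\label{app:coef}

This section is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
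Fix any $C>0$. Theorem~\ref{thm:main} becomes false if $c_\gamma$ is replaced by $1$, even when its middle term is replaced by $C\max\{C_b^2/\mu,\,bC_b\}\log(1/\delta)/n$. It then fails at $\gamma=0$ and for all sufficiently small $\gamma>0$, for a convex loss bounded by $b$.
\end{proposition}

\begin{proof}
Let $n\ge4$ and $\eta=n^{-1/2}$, and let $Z=X\in\{-1,1\}$ have mean $\eta$. Take $f_1=0$, $f_2(X)=X$, a uniform prior, $\nu=1/2$, and
\[
\ell(Z;y,g_0)=y^2,\qquad\ell(Z;y,\hat g)=y .
\]
Then $\sigma=2$ and $b=C_b=1$. Choose $\mu=1/14$ and $\beta=\beta_0=28$. The function
\[
P\tilde\ell_{\theta,g_0}-P\tilde\ell_{\theta,\hat g}=\tfrac12\theta_2^2+(\tfrac12-\eta)\theta_2
\]
takes values in $[0,1-\eta]$ and is $2$-Lipschitz in $\theta_2$. Also $\|f_\theta-f_{\theta'}\|=|\theta_2-\theta_2'|$. So \eqref{eq:nuis} holds for each $\gamma$ with $\error(\hat g)=2^\gamma(1-\eta)^{1-\gamma}$.

Up to a constant, $Q(\theta)=\theta_2P_nX$. On the event $P_nX<0$ we thus have $\hat\theta=e_2$ and $R(\hat\theta,g_0)=1$. By the central limit theorem, the probability of this event tends to $\Pr(\mathcal N(0,1)<-1)>0.15$.

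For $\delta=0.1$ and $\gamma=0$, the proposed bound on $R(\hat\theta,g_0)$ equals
\[
1-n^{-1/2}+\frac{28\log2+14\,C\log10}{n},
\]
which is less than $1$ for large $n$. The bound therefore fails with probability greater than $\delta$. For such an $n$ the bound is continuous in $\gamma$, so it also fails for all sufficiently small $\gamma>0$.
\end{proof}

\end{document}
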